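# The Complexity Introduced by a Single Observation: MAP Inference in Fixed EL Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact maximum a posteriori (MAP) inference in a fixed relational Bayesian network specified in the description logic EL. Some relations are maximized, the others are summed out, and evidence concerns unary relations only. Without positive evidence, the problem is polynomial in the domain size. With a single positive observation, it can be hard for all unary languages in $\mathsf{NP}^{\mathsf{PP}}$. This jump depends on the priors of the maximized binary relations, which equal $1/2$ in our construction. If none equals $1/2$, polylogarithmically many positive observations can be handled in quasi-polynomial time. If all exceed $1/2$, any unary evidence can be handled in polynomial time, even when negation and disjunction are allowed.

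## 1 Introduction

How much must one observe before the observations become hard to explain? Mauá, de Campos and Cozman [11] proved that the most probable explanation (MPE) problem is NP-complete for a fixed network built from conjunctions and existential restrictions, that is, in the language EL. Their evidence describes an entire graph, through $n^2$ observations about $n$ individuals. Suppose instead that we only observe properties of individuals, so that no graph is supplied. Marginal probabilities and MPE then take polynomial time. But a MAP query that maximizes over a binary relation must still choose among $2^{n^2}$ graphs, each scored by a sum over hidden variables. How many observations does it take to make this choice hard?

The answer is one. Every fixed EL network admits polynomial-time MAP inference when nothing is observed, and also under any number of negative observations. Yet there is a network in which one positive observation forces the best explanation to arrange the domain into a grid, run a Turing machine on it, and solve a max-counting problem.

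The tractable side rests on a structural theorem. If a maximized binary relation has prior above $1/2$, then in every optimal explanation it consists of boundedly many constant blocks, whatever the domain size and the unary evidence.

Section 2 defines the problem. Section 3 contains the results for EL, Section 4 treats the language with all Boolean operators, and Section 5 lists open questions.

## 2 MAP with a fixed network

We use the specification scheme of [4; 11]. A *network* is a finite acyclic collection of unary and binary relations. Binary relations, called *roles*, are always roots. Each root has a rational probability, and its groundings over the domain $\{1,\dots,n\}$ are independently true with that probability. Every other relation is unary and is defined by a logical equivalence.

A *restriction* $\exists r.s$ is the formula $\exists y\, r(x,y)\wedge s(y)$, where $r$ is a role and $s$ is a unary relation. In EL, each definition is a conjunction of unary relations and restrictions. In ALC, it is any Boolean combination of them. Nested restrictions abbreviate auxiliary definitions.

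A *world* assigns values to the ground roots. By acyclicity, it has exactly one extension to the other atoms that satisfies all definitions.

Some relations are designated as *MAP relations*, and the others, including the auxiliary ones, are *hidden*. This designation is part of the network. A *configuration* $\mathbf m$ assigns values to all groundings of the MAP relations. An *observation* assigns a value to one ground **unary** atom; it is *positive* if the value is 1 and *negative* otherwise. For each fixed network, the MAP problem is:

> **Input:** The domain size $n$, in unary, and a conjunction $\mathbf E$ of observations.
> **Output:** The value $V=\max_{\mathbf m}\mathbb P(\mathbf m,\mathbf E)$ and a configuration that attains it.

This problem is also known as marginal MAP. All constants below may depend on the network.

For example, let $\mathsf{fever}\Leftrightarrow\mathsf{frail}\wedge\exists\mathsf{meets}.\mathsf{carrier}$, with MAP relations $\mathsf{meets}$ and $\mathsf{fever}$. After observing some fevers, we seek the most probable contact graph and remaining fevers, summing over who is frail and who is a carrier.

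We call a MAP role *likely*, *fair* or *unlikely* according to whether its probability is above, equal to or below $1/2$. These terms never refer to hidden roles, whose probabilities are unrestricted throughout.

## 3 Complexity Results

When the evidence is determined by $n$, the input is a unary string. Hardness should then be measured by unary classes, such as Valiant's $\#\mathsf P_1$ [15; 1]. Let $\mathsf{Max}\#\mathsf P_1$ consist of the functions
$$F(\ell)=\max_{y\in\{0,1\}^{q(\ell)}}\bigl|\{z\in\{0,1\}^{q(\ell)}:R(1^\ell,y,z)\}\bigr|,$$
where $q$ is a polynomial and $R$ is decidable in polynomial time. A function is *hard* for this class if every such $F$ can be computed in time polynomial in $\ell$ with one call to it. The class contains $\#\mathsf P_1$. Since E-MAJSAT is $\mathsf{NP}^{\mathsf{PP}}$-complete [10], a hard function also decides every unary language in $\mathsf{NP}^{\mathsf{PP}}$.

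### 3.1 Overview

Marginal inference with two logical variables is polynomial in the domain size [18; 1], and this covers EL [4]. Tractability survives unary evidence [17] and binary evidence of bounded Boolean rank [16]. There are also lifted algorithms for MPE [3].

For marginal MAP, Sharma et al. [13] give lifting rules and fall back on grounding when none applies. Their single-occurrence rule requires that no formula contain two logical variables of the same class, which already fails for $s(x)\wedge\exists y\,r(x,y)\wedge s(y)$. The lower bounds in the domain size in [8; 1; 9] concern marginal inference in much richer languages. To our knowledge, neither the upper nor the lower bounds below were known.

The table summarizes our results for EL. Negative observations are unrestricted, and "hard" means that some network is $\mathsf{Max}\#\mathsf P_1$-hard.

| Positive observations | All MAP roles likely | No fair role | Any priors |
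|---|---|---|---|
| none | polynomial | polynomial | polynomial |
| one, or polylogarithmically many | polynomial | quasi-polynomial | hard |
| any number | polynomial | hard | hard |

Theorem 1 shows that the optimal values of likely roles have bounded rank. Thus a property that [16] assumes of the evidence holds automatically for the explanation. Theorem 2 derives the polynomial entries from it. Theorem 3 shows that few positive observations can justify only few true atoms of unlikely roles. Theorem 4 gives the hard entries.

### 3.2 Upper bounds

A *type* assigns truth values to the unary roots and to the restrictions occurring in the network. It determines the value of every unary relation. Let $K$ be the number of restrictions and $T$ the number of types.

A partition of the domain *fits* $(\mathbf m,\mathbf E)$ if the members of each class have the same observations and the same unary MAP values, and each MAP role is constant on each product of two classes. The following is the usual counting argument of lifted inference [1; 16].

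**Lemma 1.** *In a fixed ALC network, given a fitting partition with class sizes $n_1,\dots,n_q$, one can compute $\mathbb P(\mathbf m,\mathbf E)$ in time $n^{O(1)}\prod_i(n_i+1)^T$.*

*Proof.* Let $\tau$ map individuals to types. By acyclicity, $\tau$ gives the actual types exactly when two conditions hold:

- the unary roots agree with $\tau$;
- each row $r(x,\cdot)$ gives the restrictions over $r$ their values in $\tau(x)$, when unary relations are read from $\tau$.

The requirements on different rows and on the unary roots concern disjoint sets of ground roots, so they are independent.

Consider the table that counts the individuals of each type in each class, and let $N_t$ be the total for type $t$. The requirement on a row depends only on $\tau(x)$ and on the set $Q$ of types that the row reaches. For a MAP role, $Q$ is determined by the table and the class of $x$. For a hidden role of probability $p$, a given $Q$ has probability
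$$\prod_{t\in Q}\bigl(1-(1-p)^{N_t}\bigr)\prod_{t\notin Q}(1-p)^{N_t}.$$
Hence $\mathbb P(\tau,\mathbf m,\mathbf E)$ can be computed from the table. Sum over the at most $\prod_i(n_i+1)^T$ tables, with multinomial coefficients. $\square$

Replacing sums by maxima in this argument, including within each row, solves MPE with unary evidence in polynomial time. For MAP, the difficulty is that an optimal configuration might have no small fitting partition.

**Theorem 1.** *For every ALC network there is a constant $c$ with the following property. For every $n$, all unary evidence of positive probability, and every optimal configuration, the domain can be partitioned into at most $c$ blocks so that each likely role is constant on each product of two blocks.*

*Proof.* Let $\mathbf m$ be optimal, and let $r$ be a likely role of probability $p$. It suffices to bound the number of distinct rows in the matrix of $r$. This also bounds the number of distinct columns, and we can then group the individuals that have the same row and the same column in every likely role.

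The case $p=1$ is trivial, so let $\theta=(1-p)/p\in(0,1)$. Let $M$ be the set of pairs on which $\mathbf m$ makes $r$ false, and let $\pi$ be the distribution of worlds given $\mathbf m$ and $\mathbf E$. For each restriction $\exists r.s$ of the network, a world determines the sets
$$X_s=\{x:\exists r.s\text{ is false at }x\},\qquad Y_s=\{y:s(y)\text{ is true}\}.$$
The random set $N=\bigcup_s X_s\times Y_s$ is a union of at most $K$ rectangles, and it is contained in $M$.

Fix $F\subseteq M$. In a world with $N\cap F=\emptyset$, make $r$ true on $F$. The old unary values still satisfy all definitions, so no unary atom changes, while the probability of the world is multiplied by $\theta^{-|F|}$. The modified worlds are distinct, satisfy $\mathbf E$, and share one configuration. The optimality of $\mathbf m$ therefore gives
$$\pi(N\cap F=\emptyset)\le\theta^{|F|}\qquad\text{for every }F\subseteq M.\tag{1}$$

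We next extract one of the unavoidable submatrices of Ding et al. [5]. Suppose $2^L$ individuals have pairwise distinct rows. For $i=1,\dots,L$, choose a column $y_i$ that splits the remaining individuals, keep the larger part, and choose $x_i$ in the other part. Then $r(x_h,y_i)\ne r(x_i,y_i)$ whenever $h>i$.

Given $j$, if $L$ is large enough, Ramsey's theorem provides a subsequence of length $j$ on which the diagonal entries are all equal and the entries with $h<i$ are all equal. After renumbering, one of the following holds:

1. $(x_i,y_i)\in M$ for all $i$, and $(x_h,y_i)\notin M$ whenever $h>i$;
2. $(x_h,y_i)\in M$ if and only if $h>i$;
3. $(x_h,y_i)\in M$ if and only if $h\ne i$.

The first two cases yield to a fooling-set argument. Take the pairs $(x_i,y_i)$ in case 1 and the pairs $(x_{i+1},y_i)$ in case 2. These are at least $j-1$ pairs of $M$, and no rectangle inside $M$ contains two of them. Thus $N$ contains at most $K$ of them. By (1), each belongs to $N$ with probability at least $1-\theta$. Taking expectations,
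$$(j-1)(1-\theta)\le K.$$

In case 3, record for each index $i$ whether $x_i\in X_s$ and whether $y_i\in Y_s$, for every $s$. This takes at most $2K$ bits per index, so some complete record has probability at least $4^{-Kj}$. Fix that record, and let $F$ consist of the pairs $(x_h,y_i)$ such that $h\ne i$ and the indices $h,i$ have the same bits. Then $F\subseteq M$, and the Cauchy–Schwarz inequality gives $|F|\ge4^{-K}j^2-j$.

In a world with this record, $N$ misses $F$. Indeed, a rectangle $X_s\times Y_s$ containing $(x_h,y_i)\in F$ would also contain $(x_i,y_i)$, which is outside $M$. So (1) gives
$$4^{-Kj}\le\theta^{\,4^{-K}j^2-j},\qquad\text{that is,}\qquad j\le4^K\Bigl(1+\frac{K\ln4}{\ln(1/\theta)}\Bigr).$$

In every case $j$ is bounded in terms of $K$ and $\theta$. Hence so is the number of distinct rows. $\square$

**Theorem 2.** *For every fixed EL network, MAP is solvable in polynomial time on unary evidence in which no positive observation concerns a descendant of a fair or unlikely role. In particular, this holds if there is no positive observation, or if all MAP roles are likely.*

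*Proof.* Assume $\mathbb P(\mathbf E)>0$; otherwise every configuration is optimal. Call a unary relation *affected* if it descends from a fair or unlikely role. If all those roles are empty, every affected relation is false everywhere. This follows by induction, since its definition has a conjunct that involves an empty role or an earlier affected relation.

Take an optimal configuration, empty its fair and unlikely roles, and set its affected MAP relations to false. For any values of the hidden roots, the unaffected atoms keep their values, and the observations on affected relations hold because they are negative. The prior probability of the roles does not decrease. The new configuration is therefore optimal too.

Apply Theorem 1 to it, and refine the blocks by observations and unary MAP values. This gives a fitting partition with boundedly many classes. Individuals with the same observations are interchangeable, so it suffices to enumerate the class sizes and the values on classes and pairs of classes. There are polynomially many choices, and Lemma 1 evaluates each in polynomial time. $\square$

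**Theorem 3.** *For every fixed EL network without fair roles, MAP with $k$ positive and any number of negative unary observations is solvable in time $n^{O(1)}2^{O(m\log m)}$, where $m=(k+\log n)\log n$ and $n\geq 2$.*

*Proof.* Assume $\mathbb P(\mathbf E)>0$, let $\mathbf m$ be optimal, and let $\pi$ be the distribution of worlds given $\mathbf m$ and $\mathbf E$. We show that $\mathbf m$ has $O(m)$ true atoms of unlikely roles.

*A small set of witnesses.* Fix blocks as in Theorem 1, and let $L=\lceil C\log n\rceil$ for a large constant $C$. In a given world, let $S_0$ consist of the individuals with a positive observation, together with the first $L$ individuals of each block and type (all of them, if there are fewer). Then $|S_0|=O(k+\log n)$.

Call the world *good* if every true restriction over a likely or hidden role, at every individual, has a witness in $S_0$. For likely roles this is automatic, since a witness can be replaced by any individual of the same block and type.

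For a hidden role $u$ of probability $p>0$, condition on the types of all individuals; this fixes $S_0$. As in Lemma 1, the row $u(x,\cdot)$ then has its prior distribution conditioned on two requirements. First, it is false on the individuals excluded by the restrictions over $u$ that are false at $x$. Second, it reaches a non-excluded holder of $s$ for each restriction $\exists u.s$ that is true at $x$. Given the first requirement, the second has probability at least $p^K$.

The non-excluded holders of $s$ form a union of type classes. So either all of them lie in $S_0$, or at least $L$ of them do. Hence a true restriction lacks a witness in $S_0$ with probability at most $(1-p)^Lp^{-K}$. A union bound gives $\pi(\text{good})\ge1/2$ when $C$ is large enough.

*Pruning a good world.* List the unary relations as $A_1,\dots,A_d$ in topological order. For $i=0,\dots,d-1$, and for each restriction over an unlikely role $r$ that is true at some $x\in S_i$, keep one witnessing atom $r(x,y)$. Let $S_{i+1}$ consist of $S_i$ and these witnesses $y$. Both $S_d$ and the set $B$ of kept atoms have size $O(k+\log n)$. Now make all other atoms of unlikely roles false.

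EL is monotone, so no false atom becomes true. We claim that $A_i$ keeps its values on $S_{d-i}$. This is clear for roots. If a defined $A_i$ was true at $x\in S_{d-i}$, each of its conjuncts is an earlier relation, or a restriction with a surviving role atom leading to a witness in $S_{d-i+1}$. The claim follows by induction on $i$.

In particular, all unary relations keep their values on $S_0$. So the pruned world satisfies $\mathbf E$, and restrictions over likely and hidden roles keep their values everywhere.

At an individual outside $S_d$, all restrictions over unlikely roles are now false. Unfold a unary relation into a conjunction of roots and restrictions at that individual. If one of these restrictions is over an unlikely role, the relation is now false; otherwise its value is unchanged. Thus $\mathbf m$ determines the new MAP values outside $S_d$.

*Comparing configurations.* The configuration of the pruned world is determined by $S_d$, by $B$, and by the unary values on $S_d$. There are $2^{O(m)}$ possibilities. So a single configuration $\mathbf m'$ arises from a set of worlds of $\pi$-probability at least $2^{-O(m)}$.

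Let $\mathbf m$ have $e$ true atoms of unlikely roles, and let $\lambda>1$ be a lower bound on $(1-p)/p$ over the unlikely roles with $p>0$. Pruning leaves the hidden roots unchanged, so it is injective, and
$$\mathbb P(\mathbf m',\mathbf E)\ge\lambda^{e-|B|}\,2^{-O(m)}\,\mathbb P(\mathbf m,\mathbf E).$$
Optimality gives $e=O(m)$.

Finally, enumerate as in Theorem 2, but place the $O(m)$ endpoints of these $e$ atoms in singleton classes. There are $2^{O(m\log m)}$ choices for the atoms and for the blocks, observations and unary values of their endpoints. Lemma 1 evaluates each candidate in time $n^{O(1)}2^{O(m)}$. $\square$

### 3.3 Lower bounds

**Theorem 4.** *For every rational $0<\alpha\le1/2$ there is an EL network, with all MAP roles of probability $\alpha$ and with a hidden unary relation $\mathsf{Tot}$, such that:*

*(a) computing $V$ from $n$ is $\mathsf{Max}\#\mathsf P_1$-hard under the evidence $\mathsf{Tot}(1)=\dots=\mathsf{Tot}(n)=1$;*

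*(b) if $\alpha=1/2$, it is $\mathsf{Max}\#\mathsf P_1$-hard under the single observation $\mathsf{Tot}(1)=1$.*

These bounds are tight. After multiplication by a common denominator of the world probabilities, $V$ is a maximum of counts, so it belongs to $\mathsf{Max}\#\mathsf P_1$.

*Proof.* We pass through an intermediate problem, in the spirit of Grandjean's one-variable spectra [7]. Fix finitely many unary function symbols, including $\mathit{col}$ and $\mathit{mark}$, and finitely many *labels*, including $\mathsf{Emit}$. A *structure* interprets them as total functions on the domain and as subsets of it.

A *term* is a composition of function symbols, possibly empty, applied to $x$. A *test* is a conjunction of conditions $A(t)$ or $\neg A(t)$, for labels $A$ and terms $t$. A *rule* has one of three forms:

- (R1) no $x$ passes the test $\kappa$;
- (R2) every $x$ that passes $\kappa$ satisfies $t=t'$;
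- (R3) at most one individual has label $A$.

By passing to disjunctive normal form, we may use any Boolean combination of conditions as a test.

Given a finite set of rules, a structure is *legal* if it obeys them. Its *graph* has the domain as vertex set and an edge $\{\mathit{col}\,x,\mathit{mark}\,x\}$ for each $x$ labeled $\mathsf{Emit}$. Write $i(\Gamma)$ for the number of independent sets of a graph $\Gamma$, where a looped vertex belongs to no independent set. The intermediate problem is:

> **Input:** An integer $n\ge4$, in unary, for which a legal structure of size $n$ exists.
> **Output:** The largest value $I(n)$ of $i(\Gamma)$ over the graphs of such structures.

**Step 1: from rules to a network.** Suppose there are $a$ function symbols and $b$ labels. The roots are:

- a MAP role $f$ of probability $\alpha$ for each function symbol $f$;
- MAP unary relations $A^+,A^-$ of probability $2/3$ for each label $A$;
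- hidden unary relations $Q,Q',G,W_1,\dots,W_J$ of probability $1/2$, where $J$ is chosen below;
- hidden unary relations $H$ and $\top$, of probabilities $7/8$ and 1;
- hidden roles $u$ and $\mathsf{all}$, of probabilities $1/2$ and 1.

Define a hidden relation $\mathsf{Tot}$ and a MAP relation $\mathsf{See}$ by
$$\mathsf{Tot}\Leftrightarrow\bigwedge_f\exists f.\top,\qquad\mathsf{See}\Leftrightarrow\exists u.\mathsf{Tot}.$$
The relation $\mathsf{See}$ is what spreads the single observation. Once one individual has $\mathsf{Tot}$, the values of $\mathsf{See}$ are random, and they are most predictable when everyone has $\mathsf{Tot}$.

For $t=f_j(\cdots f_1(x))$, write $\langle t\rangle C$ for $\exists f_1.\cdots\exists f_j.C$. Translate a test $\kappa$ into an EL formula $\hat\kappa$ by replacing $A(t)$ with $\langle t\rangle A^+$ and $\neg A(t)$ with $\langle t\rangle A^-$. Declare three groups of formulas *forbidden*:

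1. Each $A^+\wedge A^-$, and $\hat\kappa$ for each rule (R1).
2. The formula $Q\wedge Q'$; each $\exists f.Q\wedge\exists f.Q'$; the formula $\hat\kappa\wedge\langle t\rangle Q\wedge\langle t'\rangle Q'$ for each rule (R2); and $A^+\wedge Q\wedge\exists\mathsf{all}.(A^+\wedge Q')$ for each rule (R3).
3. The formulas $G\wedge\exists\mathsf{all}.H$ and $\mathsf{Emit}^+\wedge\exists\mathit{col}.G\wedge\exists\mathit{mark}.G$.

A world is *calm* if no forbidden formula holds anywhere. To favor calm worlds we adapt Shimony's drain nodes [14]. For each forbidden formula $C$ and each $j\le J$, add the MAP relation
$$Z_{C,j}\Leftrightarrow W_j\wedge\exists\mathsf{all}.C.$$
In a calm world all these relations are empty. In any other world they reveal all $Jn$ fair bits $W_j(x)$.

Let $\sigma$ be an assignment to the MAP roots. Worlds that are not calm contribute at most $2^{-Jn}\mathbb P(\sigma)\le2^{-Jn}(1-\alpha)^{an^2}$ to any configuration extending $\sigma$. Put
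$$\beta_n=\alpha^{an}(1-\alpha)^{an(n-1)}\,(2/9)^{bn}\,(1-2^{-n})^n\,(3/4)^n\,2^{-n}.$$
Since $\beta_n\ge(1-\alpha)^{an^2}2^{-O(n)}$, we can fix $J$ so that this contribution is always at most $\beta_n8^{-n}/2$.

The assignment $\sigma$ determines whether the evidence holds. Suppose it does, and let $w(\sigma)$ be the maximum of $\mathbb P(\sigma,\mathsf{See}=o,\text{calm})$ over $o$. If a formula in group 1 holds somewhere, then $w(\sigma)=0$. Otherwise, independence makes $w(\sigma)$ a product of five factors.

- *Roles.* Their probability is at most $\alpha^{an}(1-\alpha)^{an(n-1)}$, with equality when they are total functions. For $\alpha=1/2$ equality always holds, and in case (a) the evidence forces at least $an$ true atoms.
- *Labels.* Their probability is $(2/9)^{bn}$ if each $A^-$ is the complement of $A^+$, and at most half of that otherwise.
- *The relation $\mathsf{See}$.* If $h\ge1$ individuals have $\mathsf{Tot}$, its most probable value has probability $(1-2^{-h})^n$. For $h<n$ this is at most $(1-2^{-n})^{n+1}$.
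- *Group 2.* These formulas prohibit $Q(y)\wedge Q'(y')$ for a set of pairs $(y,y')$ that is determined by $\sigma$ and contains the diagonal. If it is just the diagonal, the factor is $(3/4)^n$. Any further pair reduces it to at most $(8/9)(3/4)^n$.
- *Group 3.* Let $\Gamma_\sigma$ join $y$ and $y'$ whenever some $x$ satisfies $\mathsf{Emit}^+(x)$, $\mathit{col}(x,y)$ and $\mathit{mark}(x,y')$. Either $G$ is empty, or $H$ is empty and $G$ is a nonempty independent set of $\Gamma_\sigma$. The factor is $2^{-n}\bigl(1+8^{-n}(i(\Gamma_\sigma)-1)\bigr)$, which is at most $2^{-n}(1+4^{-n})$.

The second, third and fourth factors are all maximal exactly when the labels are complementary, the roles are total functions, and rules (R2) and (R3) hold. Together with group 1, this says that $\sigma$ encodes a legal structure. In that case
$$w(\sigma)=\beta_n\bigl(1+8^{-n}(i(\Gamma_\sigma)-1)\bigr)\ge\beta_n.$$
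For every other $\sigma$, since $n\ge4$,
$$w(\sigma)\le\beta_n(1-2^{-n})(1+4^{-n})<\beta_n(1-8^{-n}/2).$$
Adding the worlds that are not calm, we obtain
$$I(n)=1+\bigl\lfloor8^n(V/\beta_n-1)\bigr\rfloor.\tag{2}$$
Moreover, every optimal configuration encodes a legal structure that attains $I(n)$.

**Step 2: from machines to rules.** Consider a nondeterministic one-tape machine confined to $s$ cells, whose end cells are flagged. It starts on a blank tape and keeps at most one cell marked. It has an emitting state, entered only when a cell is marked, in which it *emits* the edge joining the head position to the marked position. It accepts by idling on the last cell in an accepting state.

We give rules whose legal structures of size $s^3$ describe its accepting runs of $s^2$ configurations. The first rules order the domain.

- $\mathit{succ}\,\mathit{pred}\,x=x$, and at most one individual is $\mathsf{Zero}$.
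- If $x$ is not $\mathsf{Zero}$, exactly one of $x$ and $\mathit{pred}\,x$ is $\mathsf{Odd}$.
- If $x$ is $\mathsf{Odd}$ and not $\mathsf{Zero}$, then $\mathit{half}\,x=\mathit{half}\,\mathit{pred}\,x$.
- If $x$ is neither $\mathsf{Odd}$ nor $\mathsf{Zero}$, then $\mathit{half}\,x$ is not $\mathsf{Zero}$ and $\mathit{pred}\,\mathit{half}\,x=\mathit{half}\,\mathit{pred}\,x$.

The first rule makes $\mathit{pred}$ a permutation. Suppose some cycle of it contains no $\mathsf{Zero}$, and take a shortest such cycle. The label $\mathsf{Odd}$ alternates along it, so its length is $2h$ for some $h$. Take $x$ on it that is not $\mathsf{Odd}$. The last two rules give
$$\mathit{pred}^j\,\mathit{half}\,x=\mathit{half}\,\mathit{pred}^{2j}x\qquad\text{for all }j\ge0,$$
and none of these individuals is $\mathsf{Zero}$. Thus $\mathit{half}\,x$ lies on a cycle of length at most $h$ without $\mathsf{Zero}$, a contradiction.

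So there is a single cycle. Rename the individuals $0,\dots,n-1$, with $0$ labeled $\mathsf{Zero}$ and $\mathit{pred}\,x=x-1\bmod n$. Conversely, this cycle obeys the rules with the usual parity and $\mathit{half}\,x=\lfloor x/2\rfloor$.

The next rules fold the cycle into a grid.

- At most one individual is $\mathsf{Top}$.
- If $x$ is $\mathsf{Zero}$, then $\mathit{col}\,x$ and $\mathit{row}\,x$ are $\mathsf{Zero}$, while $\mathit{col}\,\mathit{pred}\,x$, $\mathit{col}\,\mathit{row}\,\mathit{pred}\,x$ and $\mathit{row}\,\mathit{row}\,\mathit{pred}\,x$ are $\mathsf{Top}$.
- If $x$ is not $\mathsf{Zero}$ and $\mathit{col}\,\mathit{pred}\,x$ is $\mathsf{Top}$, then $\mathit{col}\,x$ is $\mathsf{Zero}$ and $\mathit{row}\,x=\mathit{succ}\,\mathit{row}\,\mathit{pred}\,x$.
- If $x$ is not $\mathsf{Zero}$ and $\mathit{col}\,\mathit{pred}\,x$ is not $\mathsf{Top}$, then $\mathit{col}\,x=\mathit{succ}\,\mathit{col}\,\mathit{pred}\,x$ and $\mathit{row}\,x=\mathit{row}\,\mathit{pred}\,x$.
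- If $\mathit{row}\,x$ is not $\mathsf{Zero}$, then $\mathit{col}\,\mathit{up}\,x=\mathit{col}\,x$ and $\mathit{row}\,\mathit{up}\,x=\mathit{pred}\,\mathit{row}\,x$.

Let $s-1$ be the individual labeled $\mathsf{Top}$. By induction, $\mathit{col}\,x=x\bmod s$ and $\mathit{row}\,x=\lfloor x/s\rfloor$. The conditions at $0$ say that $n-1$ consists of three digits $s-1$ in base $s$, so $n=s^3$. Also $\mathit{up}\,x=x-s$ outside the first row. Conversely, these functions obey the rules when $n=s^3$.

We now impose the usual computation tableau. Each cell has exactly one tableau label, giving its tape symbol and, if the head is there, the state and the transition about to be taken. The first row is an initial configuration. Every later cell is consistent with the cell above it and that cell's neighbors in its row. The last cell holds the accepting head, and $\mathsf{Emit}$ labels exactly the emitting heads. Each of these requirements concerns the labels of finitely many terms, so it is expressed by rules (R1).

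Finally, require $\mathit{mark}\,x=\mathit{mark}\,\mathit{pred}\,x$ whenever $\mathit{col}\,x$ is not $\mathsf{Zero}$, and $\mathit{mark}\,x=\mathit{col}\,x$ whenever cell $x$ is marked. In a row with a marked cell, $\mathit{mark}$ then points to its position. The graphs of the legal structures are therefore exactly the graphs emitted by accepting runs, padded with isolated vertices.

**Step 3: the machine.** Let $F\in\mathsf{Max}\#\mathsf P_1$ be given by $R$. The parsimonious Cook–Levin reduction turns $(1^\ell,y)$ into a 3-CNF formula $\phi_y$ whose number of models $\#\phi_y$ is $|\{z:R(1^\ell,y,z)\}|$. By padding, assume that every variable occurs, each clause has three distinct variables, and the number $g\ge1$ of clauses depends only on $\ell$.

Form the conflict graph of [6]. It has a vertex for each clause and each of its seven satisfying assignments, and it joins vertices that disagree on a variable. Its independent sets have size at most $g$, and those of size $g$ correspond to the models of $\phi_y$.

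Apply the standard blow-up (see [12]), replacing each vertex with $7g+1$ nonadjacent copies. The resulting graph $\Gamma_y$ has $v=7g(7g+1)$ vertices. With $D=2^{7g+1}-1$, an independent set of size $j$ in the conflict graph accounts for $D^j$ independent sets of $\Gamma_y$. Those of size below $g$ contribute at most $2^{7g}D^{g-1}<D^g$ in total. Hence
$$\#\phi_y=\lfloor i(\Gamma_y)/D^g\rfloor.\tag{3}$$
A nondeterministic polynomial-time transducer can guess $y$ and print $\Gamma_y$.

It remains to use one machine for all $F$. This machine measures its tape length $s$ in binary and decodes $s=2^e(2[\ell,j]+1)$, where $[\cdot,\cdot]$ is Cantor's pairing function. It runs a universal simulator for at most $\sqrt s$ steps on transducer number $e$ with input $1^\ell$. If the simulation prints a graph on at most $s$ vertices, the machine emits its edges. It then accepts. There are at most $\sqrt s$ edges, each emitted in $O(s\log s)$ steps. For large $s$ the whole run fits in $s$ cells and takes $O(s^{3/2}\log s)<s^2$ steps.

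Apply Steps 2 and 1 to this machine to obtain the network. Given $F$ and $\ell$, let $e$ be the index of the transducer for $F$. Choose $j$, polynomial in $\ell$, so large that every simulated path finishes. Then $n=s^3$ is polynomial in $\ell$, and $I(n)=2^{n-v}\max_y i(\Gamma_y)$. Equations (2) and (3) recover $F(\ell)$ from $V$. $\square$

**Corollary 1.** *For the network of Theorem 4(b), MAP without evidence is solvable in polynomial time. Under the observation $\mathsf{Tot}(1)=1$, a polynomial-time algorithm for $V$ would put every unary language of $\mathsf{NP}^{\mathsf{PP}}$ in $\mathsf P$. Under the same observation, a quasi-polynomial algorithm for $V$, or just for an optimal configuration, would imply $\mathsf{EXP}=\mathsf{NEXP}$.*

*Proof.* The first two claims follow from Theorems 2 and 4. For the last, take a unary language in $\mathsf{NP}$ and let $R$ check that $y$ is a witness for $1^\ell$. Membership can be read from $V$. It can also be read from an optimal configuration, whose tableau records a best guess $y$. So all such languages would be decidable in quasi-polynomial time. The translation between unary and binary inputs [2] gives $\mathsf{NE}\subseteq\mathsf{EXP}$, and padding gives $\mathsf{NEXP}=\mathsf{EXP}$. $\square$

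## 4 Going Boolean

Theorems 2 and 3 use the absence of negation and disjunction, but Lemma 1 and Theorem 1 do not. Once all Boolean operators are allowed, hardness needs no evidence at all, while the threshold at $1/2$ remains.

**Theorem 5.** *For every fixed ALC network whose MAP roles are all likely, MAP with arbitrary unary evidence is solvable in polynomial time. For every rational $0<\alpha\le1/2$, there is an ALC network with all MAP roles of probability $\alpha$ for which computing $V$ without evidence is $\mathsf{Max}\#\mathsf P_1$-hard.*

*Proof.* For the first claim, Theorem 1 provides a fitting partition with boundedly many classes, and we enumerate as in Theorem 2.

For the second, add $\neg\mathsf{Tot}$ to the first group of forbidden formulas in the proof of Theorem 4. Calm worlds now satisfy the evidence of case (a). The bound on the other worlds was proved for every $\sigma$, so equation (2) holds without evidence. $\square$

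## 5 Conclusion

For fixed EL networks with unary evidence, the passage from polynomial time to $\mathsf{Max}\#\mathsf P_1$-hardness can occur at the first positive observation. This reverses the situation for MPE with propositional conjunctions, where positive evidence is tractable and negative evidence is hard [11].

Several questions remain. We do not know whether a single positive observation can be handled in polynomial time when no role is fair. The exponent of our polynomial algorithm comes from Ramsey's theorem and is very large, so a better bound on the number of blocks would be useful. Finally, the hardness proof relies on exponentially small differences in probability, and it leaves open how well the best explanation of one observation can be approximated.
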